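# Exact Minimax Risk for Vector-Valued Signals on the Sphere: One Formula for the Constants of Korostelev and Pinsker

Claude

*Autonomous unpublished manuscript*

Proposed running head: Between Korostelev and Pinsker

**Abstract**

A function from the sphere to a Hilbert space is observed in Gaussian white noise with independent components. It is Hölder smooth of a known order $\beta>0$, and its values lie in a possibly unbounded ellipsoid whose axes are those components. We show that the asymptotic minimax risk in the uniform norm is the value of a single extremal problem, and that a linear estimator attains it. The dimension, the noise levels and the ellipsoid may vary arbitrarily, provided that this value is small compared with the Hölder constant, or else that a condition of Pinsker's type holds. The constants of Korostelev and Pinsker are two extreme cases. For $m$ components with equal noise levels we find the whole transition, which occurs when $m$ is of logarithmic size. We also obtain, in variational form, the exact constant for a Hölder–Sobolev class on a product of spheres under the mixed $L_\infty(L_2)$ loss.

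**Key Words:** asymptotic minimax risk, exact constants, functional response, Gaussian white noise, optimal recovery, Pinsker's theorem, uniform norm.

## 1 Introduction

Write $S_d$, $d\ge1$, for the unit sphere of $\mathbf R^{d+1}$, $\delta$ for its geodesic distance and $\mu$ for its surface measure. Fix a point $o\in S_d$. Let $J$ be finite or countable, and let $|\cdot|$ be the norm of $l_2(J)$. A continuous signal $f=(f_j):S_d\to l_2(J)$ is observed through

$$dX_j(x)=f_j(x)\,dx+\epsilon_j\,dW_j(x),\qquad x\in S_d,\ j\in J,$$

where $\epsilon_j>0$ and the $W_j$ are independent white noises.

Let $\beta=k+\alpha$, where $k\ge0$ is an integer and $0<\alpha\le1$. Denote by $[f]$ the least constant such that

$$|(f\circ\gamma)^{(k)}(t)-(f\circ\gamma)^{(k)}(t')|\le[f]\,|t-t'|^\alpha$$

along every unit speed great circle $\gamma$. For $\beta\le1$ this is the usual Hölder constant. Given $L\ge0$ and $a_j\ge0$, put

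$$\Lambda=\Big\{f:\ [f]\le L,\quad \sum_j a_jf_j(x)^2\le1\ \text{ for all }x\Big\}.$$

If all $a_j$ vanish and $J$ is finite, a change of basis shows that every nonsingular noise covariance is covered.

Let $w\ge0$ be continuous, nondecreasing and of at most polynomial growth. With $\|f\|_\infty=\sup_x|f(x)|$, the minimax risk at the scale $R$ is

$$\mathcal R(R)=\inf_{\hat f}\sup_{f\in\Lambda}E_f\,w\big(R^{-1}\|\hat f-f\|_\infty\big).$$

The correct scale comes from the following extremal problem. Call $(\phi,c,v)$ a *triple* if $\phi\in\Lambda$, $0\le c_j\le1$, $v_j\ge1$, and $\phi_j=0$, $v_j=1$ for all but finitely many $j$. Set $\rho_j=\|\phi_j\|_2/\epsilon_j$ and

$$V_j=\frac{v_j\,\phi_j(o)^2}{v_j+c_j^2\rho_j^2},\qquad D_j=(1-c_j)^2\rho_j^2+v_j-1-\log v_j .$$

The *value* of the triple is $V=\sum V_j$ and its *cost* is $D=\sum D_j$. For $\ell\ge0$ define

$$R(\ell)^2=\sup\{V:D\le2\ell\}.\tag{1}$$

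To interpret (1), let the coordinates of the signal be random multiples of the $\phi_j$. The noise may cancel a fraction $1-c_j$ of the $j$th coordinate and inflate its own variance by $v_j$. Then $V$ is the Bayes error at $o$, and $D/2$ is the relative entropy of this behaviour. When $D<2\ell$, one expects to see it in one of $e^\ell$ disjoint caps.

Taking $c_j=v_j=1$ gives $R(0)$, a functional of Pinsker's type. Taking $c_j=0$ and $v_j=1$ gives the modulus of optimal recovery,

$$\Omega(\ell)=\sup\Big\{|\phi(o)|:\phi\in\Lambda,\ \sum_j\rho_j^2\le2\ell\Big\}.$$

**Theorem 1** *Fix $d$, $\beta$ and $w$. Let $J$, $(\epsilon_j)$, $(a_j)$, $L$ and $\ell$ vary along a sequence, with $0<R(\ell)<\infty$. Assume that either*

*(a) $\ell\to\infty$ and $\ell\sim(d/\beta)\log(L/R(\ell))$, or*

*(b) $\ell=0$, $L=O(R(0))$ and $\Omega(1)=o(R(0))$.*

*Then $\mathcal R(R(\ell))\to w(1)$, and the limit is attained by linear estimators.*

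A sequence $\ell$ satisfying (a) exists whenever $0<R(1)=o(L)$; see Lemma 12. No regularity of $(\epsilon_j)$ or $(a_j)$ is needed.

If $L=0$, the signal is a constant vector in an ellipsoid. Suppose that $J$ is infinite, $a_j\to\infty$ is fixed and $\epsilon_j=\epsilon\to0$. Then $\Omega(1)=O(\epsilon)=o(R(0))$, and (b) with $w(u)=u^2$ is the theorem of Pinsker (1980).

Next we solve (1) for equal noise levels. Put $r=2\beta/(2\beta+d)$. Define $[\cdot]$ on $\mathbf R^d$ by using lines in place of great circles, and let

$$A_{\beta,d}=\sup\{\psi(0):\ \psi:\mathbf R^d\to\mathbf R,\ [\psi]\le1,\ \|\psi\|_2\le1\}.$$

For $\beta\le1$ one has $A_{\beta,d}=\|(1-|x|^\beta)_+\|_2^{-r}$.

**Theorem 2** *Let $J=\{1,\dots,m\}$, $\epsilon_j=\epsilon$ and $a_j=0$, and fix $L>0$. Let $m\ge1$ vary in any way such that $m\epsilon^2\to0$. Put $\ell=(1-r)\log(1/(m\epsilon^2))$, and let $z\in(0,r)$ be the unique root of*

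$$\frac{rz}{r-z}+\log(1-z)=\frac{2\ell}{m}.\tag{2}$$

*Then $\mathcal R(R)\to w(1)$, where*

$$R=A_{\beta,d}\,L^{1-r}\left(\frac{1-r}{1-z}\right)^{(1-r)/2}\left(\frac{r^2m\epsilon^2}{r-z}\right)^{r/2}.\tag{3}$$

The two extremes of (3) are

$$R\sim A_{\beta,d}L^{1-r}\times\begin{cases}\big(2(1-r)\,\epsilon^2\log\epsilon^{-2}\big)^{r/2},& m/\log\epsilon^{-1}\to0,\\[2pt] \big(r^r(1-r)^{1-r}\big)^{1/2}(m\epsilon^2)^{r/2},& m/\log\epsilon^{-1}\to\infty.\end{cases}$$

The first is Korostelev's constant. Thus a sublogarithmic number of components costs nothing to first order.

Now consider a real function $f(x,y)$ on $S_d\times S_q$, observed in white noise of size $\epsilon$. Suppose that the map $x\mapsto f(x,\cdot)\in L_2(S_q)$ satisfies $[f]\le L$, and that $\|(-\Delta)^{s/2}f(x,\cdot)\|_2^2\le M$ for every $x$. Measure the error by $\sup_x\|\hat f(x,\cdot)-f(x,\cdot)\|_2$. Expansion in the spherical harmonics of $S_q$ gives our model, with $\epsilon_j=\epsilon$ and $a_j=\sigma_j^s/M$. Here $\sigma_0\le\sigma_1\le\cdots$ are the eigenvalues of $-\Delta$, repeated by multiplicity.

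**Theorem 3** *In this model fix $\beta,s,L,M>0$ and put*

$$\psi_\epsilon=\left(\frac{2}{q!}\,\epsilon^2L^{d/\beta}M^{q/(2s)}\right)^{1/(2+d/\beta+q/s)}.$$

*Then $\mathcal R(\psi_\epsilon)\to w(C_*)$ as $\epsilon\to0$, where $0<C_*<\infty$ and*

$$C_*^2=\sup_u\int_0^\infty\frac{u(0,y)^2}{1+\|u(\cdot,y)\|_2^2}\,dy.\tag{4}$$

*The supremum is over continuous square integrable maps $u:\mathbf R^d\to L_2(0,\infty)$ with $[u]\le1$ and $\sup_x\int y^{2s/q}u(x,y)^2dy\le1$.*

The estimators use the parameters of the class. The constant $C_*$, and $A_{\beta,d}$ for $\beta>1$, are characterized by extremal problems; no closed form is claimed for them.

Korostelev (1993) found the exact uniform norm constant on an interval for $\beta\le1$, and Donoho (1994) treated every $\beta$ through optimal recovery. Klemelä (1999) proved, by separate arguments, the spherical versions of Korostelev's theorem for $\beta<1$ and of Pinsker's theorem. Both are cases of Theorem 1. Further uniform norm constants are due to Korostelev and Nussbaum (1999) for densities, Bertin (2004) for anisotropic classes, and Bubenik, Carlsson, Kim and Luo (2010) for manifolds. All of these concern real-valued functions. For general intersections of ellipsoids and quadratic loss, Juditsky and Nemirovski (2018) showed that linear estimators are minimax up to logarithmic factors. We know of no earlier exact result for a growing number of components or for the mixed loss.

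Several ideas below are borrowed. The use of many independent bumps is Korostelev's. The reduction to a single profile $\phi$ extends the hardest rectangle argument of Donoho, Liu and MacGibbon (1990). The factor $r^r(1-r)^{1-r}$ is known from linear estimation at a point (Donoho and Liu, 1991). Least squares estimation under a relative entropy constraint, and its relation to exponential losses, appear in Levy and Nikoukhah (2004).

The main difficulty is that the two classical priors fail in complementary situations. Random signs lose a constant factor in Pinsker's regime, while Gaussian multipliers can violate the infinitely many constraints defining $\Lambda$. We show that, after smoothing, the coordinates responsible for such violations can be given random signs at negligible cost.

Sections 2 and 3 contain the two halves of the proof of Theorem 1. Theorems 2 and 3 are derived in Section 4. The Appendix constructs the smoothing operators $T_t$ and $U_t$ and collects some elementary inequalities. Constants $C$ stay fixed along the sequence.

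## 2 The Upper Bound

The first lemma replaces a mixture of signals by a single signal.

**Lemma 4** *Let $\theta$ be a real random variable and $G$ a random element of $L_2$, both with finite second moments, and let $\tau>0$. There is a random variable $\zeta$ with $E\zeta^2\le1$ such that*

$$\min_{K\in L_2}\big\{E(\theta-\langle K,G\rangle)^2+\tau\|K\|_2^2\big\}=\frac{\tau(E\zeta\theta)^2}{\tau+\|E\zeta G\|_2^2}.$$

*For nonrandom $\theta$ and $G$ the minimum is $\tau\theta^2/(\tau+\|G\|_2^2)$.*

*Proof.* Let $K$ be the minimizer, $e=\theta-\langle K,G\rangle$ and $\sigma^2=Ee^2$. The normal equation is $E\,eG=\tau K$. If $\sigma=0$, then $K=0$ and $\theta=0$, and we take $\zeta=0$.

Otherwise take $\zeta=e/\sigma$ and put $\bar G=E\zeta G$. Then $K=\sigma\bar G/\tau$ and $E\zeta\theta=\sigma(1+\|\bar G\|_2^2/\tau)$. The minimum is $\sigma^2(1+\|\bar G\|_2^2/\tau)$, as claimed. In the nonrandom case $\zeta=\pm1$. □

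**Lemma 5** *Let $\ell>0$ and $R=R(\ell)<\infty$. There are $K_j\in L_2(S_d)$ such that $\tilde f_j(o)=\int K_j\,dX_j$ satisfies*

$$P_f\big(|\tilde f(o)-f(o)|^2>\lambda R^2\big)\le e^{-\lambda\ell},\qquad f\in\Lambda,\ \lambda\ge1.\tag{5}$$

*Proof.* Let $\mathcal K$ be the Hilbert space of sequences $K=(K_j)$ with $\sum\epsilon_j^2\|K_j\|_2^2<\infty$. Consider $\omega=(f,u,v)$ with $f\in\Lambda$, $u_j\in L_2$ and $v_j\ge1$, where $f_j=u_j=0$ and $v_j=1$ for all but finitely many $j$. For $t\ge0$ put

$$\begin{aligned}\Phi_\omega(K,t)={}&\sum_j\Big\{\big(f_j(o)-\langle K_j,f_j+\epsilon_ju_j\rangle\big)^2+v_j\epsilon_j^2\|K_j\|_2^2\Big\}\\&+t\Big\{2\ell-\sum_j\big(\|u_j\|_2^2+v_j-1-\log v_j\big)\Big\}.\end{aligned}$$

We claim that some $(K,t)$ satisfies

$$\Phi_\omega(K,t)\le R^2\quad\text{for all }\omega.\tag{6}$$

Each $\Phi_\omega$ is convex and continuous on $\mathcal K\times[0,\infty)$. For $\omega=(0,0,1)$ its sublevel sets are bounded, hence weakly compact. By the finite intersection property and the minimax theorem for finitely many convex functions, it suffices to show that $\inf_{K,t}E\Phi_\omega(K,t)\le R^2$ for every random $\omega$ taking finitely many values.

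If the expected coefficient of $t$ is negative, let $t\to\infty$. Otherwise take $t=0$ and apply Lemma 4 to each coordinate, with

$$\theta=f_j(o),\qquad G=f_j+\epsilon_ju_j,\qquad \tau=\bar v_j\epsilon_j^2,\qquad\bar v_j=Ev_j.$$

Put $\phi_j=E\zeta_jf_j$ and $G_j=E\zeta_j(f_j+\epsilon_ju_j)$. The minimum over $K$ is

$$\sum_j\frac{\bar v_j\phi_j(o)^2}{\bar v_j+\|G_j\|_2^2/\epsilon_j^2}.\tag{7}$$

Every constraint defining $\Lambda$ bounds a sum over $j$ of squared linear functionals of $f_j$. The Cauchy–Schwarz inequality therefore gives $\phi\in\Lambda$. Together with Jensen's inequality it also gives

$$\sum_j\big(\|\phi_j-G_j\|_2^2/\epsilon_j^2+\bar v_j-1-\log\bar v_j\big)\le2\ell .$$

Take $c_j=\min(1,\|G_j\|_2/\|\phi_j\|_2)$, with $c_j=1$ if $\phi_j=0$. The triple $(\phi,c,\bar v)$ has cost at most $2\ell$ and value at least (7). This proves (6).

The choice $\omega=(0,0,1)$ in (6) shows that $2\ell t\le R^2$. If $t=0$, letting $v_j\to\infty$ forces $K=0$. Then $|f(o)|\le R$ on $\Lambda$, and (5) is trivial.

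Let $t>0$. For a standard normal $Z$, real $b$ and $\sigma\ge0$, direct calculation gives

$$2t\log Ee^{(b+\sigma Z)^2/(2t)}=\sup_{u\in\mathbf R,\,v\ge1}\big\{(b+\sigma u)^2+v\sigma^2-t(u^2+v-1-\log v)\big\}.$$

Both sides equal $b^2/(1-\sigma^2/t)-t\log(1-\sigma^2/t)$ if $\sigma^2<t$, and both are infinite otherwise. Apply (6) to finite truncations of $f$, with $u_j$ proportional to $K_j$. Independence and monotone convergence yield

$$2t\log E_f\exp\big(|\tilde f(o)-f(o)|^2/(2t)\big)\le R^2-2\ell t .$$

Markov's inequality and $2\ell t\le R^2$ now give (5). □

We pass from a point to the whole sphere. In case (a) put $h=(R/L)^{1/\beta}$, so that $h^{-d}=e^{\ell(1+o(1))}$. In case (b) put $h=1$, and replace $\ell$ by a sequence tending to infinity so slowly that $\sqrt\ell\,\Omega(1)=o(R(0))$. Then $R(\ell)\sim R(0)$ by Lemma 12. In both cases $Lh^\beta\le CR$.

Rotating the kernels gives a jointly measurable linear estimator $\tilde f(x)$ that satisfies (5) at every $x$. Fix $0<\eta<1$, write $T=T_{\eta h}$, and define

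$$\hat f=T\tilde f+(I-T)U_h\tilde f .$$

With $Z=\tilde f-f$ and $F=U_hf-f$,

$$\hat f-f=TZ+(I-T)U_hZ+(I-T)F.\tag{8}$$

Choose $p\ge1$ such that $w(u)\le C(1+u^p)$, and let

$$\Xi^p=h^{-d}\int\big(|Z|-(1+\eta)R\big)_+^p\,d\mu .$$

By (5), $E(\Xi/R)^p\le Ch^{-d}e^{-(1+\eta)\ell}\to0$ uniformly over $\Lambda$. Hölder's inequality and Lemma 10 give

$$\|TZ\|_\infty\le(1+\eta)R+C_\eta\Xi .$$

They also show that $U_hZ$ has Lipschitz constant at most $C(R+\Xi)/h$. The second term of (8) is therefore at most $C\eta(R+\Xi)$.

For the third term take $t=\sqrt\eta\,h$. Since $\|F\|_\infty\le CR$, the function $U_tF$ has Lipschitz constant at most $CR/t$. Moreover,

$$\|F-U_tF\|_\infty=\|(U_h-I)(f-U_tf)\|_\infty\le CR\eta^{\beta/2}.$$

Altogether, with $C$ independent of $\eta$,

$$R^{-1}\|\hat f-f\|_\infty\le1+C\eta^{\min(\beta,1)/2}+C_\eta\,\Xi/R .$$

Letting $\eta\to0$ slowly proves the upper bound of Theorem 1. □

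## 3 The Lower Bound

We shall use two immediate properties of triples. First, $\Lambda$ is preserved when coordinates are multiplied by numbers in $[-1,1]$. Second, if $\phi$ is replaced by $\phi'\in\Lambda$ with $\|\phi_j'\|_2\le\|\phi_j\|_2$ for all $j$, then

$$D'\le D,\qquad \sqrt{V'}\ge\sqrt V-|\phi'(o)-\phi(o)|.\tag{9}$$

We begin by confining a nearly optimal triple to a small cap.

**Lemma 6** *Suppose that $0<R=R(\ell)=o(L)$, and put $h=(R/L)^{1/\beta}$. For every $\eta>0$ there is $B=B(\eta,\beta,d)\ge1$ such that, eventually, some triple of cost at most $2\ell$ and value at least $(1-\eta)R^2$ has the form $\phi=T_{h/B}\psi$. Here $\psi\in\Lambda$, $\|\psi\|_\infty\le BR$, and $\psi(x)=0$ for $\delta(o,x)\ge Bh$. The same holds on $\mathbf R^d$.*

*Proof.* It suffices to obtain the value $(1-C\eta)R^2$ for small $\eta$. Start from a triple of cost at most $2\ell$ and value at least $(1-\eta)R^2$.

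Whenever $c_j^2\rho_j^2>v_j/\eta$, shrink $\phi_j$ until equality holds. This divides $V_j$ by at most $1+\eta$ and lowers the cost. Now $V_j\ge\phi_j(o)^2\eta/(1+\eta)$ for all $j$, and hence $|\phi(o)|^2\le2R^2/\eta$.

Let $\chi_t(x)=\chi(\delta(o,x)/t)$, where $\chi$ is smooth, $0\le\chi\le1$, $\chi=1$ near zero and $\chi=0$ on $[1,\infty)$. For a large constant $B_1$, divide the coordinates into three groups.

1. Those with $a_j\ge(B_1R)^{-2}$ have joint uniform norm at most $B_1R$.

2. Among the others, take those with $\|\phi_j\|_2\ge|\phi_j(o)|\,\|\chi_{B_1h}\|_2$, and replace $\phi_j$ by $\phi_j(o)\chi_{B_1h}$. The new coordinates have joint uniform norm at most $|\phi(o)|$ and joint seminorm at most $C\eta^{-1/2}B_1^{-\beta}L$. They contribute at most $2/(\eta B_1^2)$ to $\sum a_j\phi_j(x)^2$.

3. The remaining coordinates have joint $L_2$ norm $O(Rh^{d/2})$. Comparing them with their images under $U_h$ and using Lemma 10 shows that their joint uniform norm is $O(R)$.

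For $B_1$ large enough we now have $\phi\in(1+\eta)\Lambda$ and $\|\phi\|_\infty\le C_\eta R$.

By Lemma 11, the derivatives of $\phi$ of order $i\le k$ along great circles are at most $C_\eta Rh^{-i}$. Leibniz's rule gives

$$[\phi\chi_{B_2h}]\le[\phi]+C_\eta B_2^{-\alpha}L .$$

Thus $\psi=\phi\chi_{B_2h}/(1+2\eta)$ lies in $\Lambda$ for large $B_2$. None of these operations increases the $L_2$ norm of a coordinate, and together they lose at most a fraction $C\eta$ of the value.

Finally, Lemma 11 gives $|T_{h/B}\psi(o)-\psi(o)|\le C_\eta RB^{-\min(\beta,1)}$. Choose $B$ large and apply (9). The argument on $\mathbf R^d$ is identical. □

### The prior

Assume (a), fix a small $\eta>0$, and take the triple of Lemma 6. Apply the scaling of Lemma 12(i) with $\lambda=1+\eta$. Then

$$\sqrt{1+\eta}\,\psi\in\Lambda,\qquad V\ge(1-2\eta)R^2,\qquad D\le2\ell/(1+\eta).\tag{10}$$

From now on constants may depend on $\eta$, and coordinates with $\phi_j=0$ are ignored. Put

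$$p_j=\frac{\|\psi_j\|_2^2}{L^2h^{2\beta+d}}+\frac{a_j\|\psi_j\|_2^2}{h^d}+\frac{V_j}{R^2}+\frac{D_j}{\ell}.\tag{11}$$

By Lemma 6, $\sum p_j\le C$. Call $j$ *heavy* if $p_j>\ell^{-1/2}$, and *light* otherwise. There are $O(\sqrt\ell)$ heavy coordinates.

Write $u_j=(1-c_j)\rho_j$ and $g_j=c_j\rho_j$. For each heavy $j$, multiply $\psi_j$ and $\phi_j$ by $(v_j/(v_j+g_j^2))^{1/2}$, and then reset $c_j=0$, $v_j=1$. This leaves $V_j$ unchanged. In terms of the old parameters, the Cauchy–Schwarz inequality bounds the new cost:

$$\frac{v_j(u_j+g_j)^2}{v_j+g_j^2}\le u_j^2+v_j=D_j+1+\log v_j .$$

Since $v_j\le2D_j+2\le4\ell+2$, the total cost increases by $O(\sqrt\ell\log\ell)$. We keep the same notation for the new triple, which has $D\le2\ell/(1+\eta)+o(\ell)$.

Let the $\xi_j$ be independent, standard normal for light $j$ and symmetric signs for heavy $j$. Write $\xi\phi=(\xi_j\phi_j)$.

**Lemma 7** *The event $\mathcal G=\{\xi\phi\in\Lambda\}$ has probability tending to one.*

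*Proof.* By Lemma 10(i), each quotient

$$\frac{(\phi_j\circ\gamma)^{(k)}(t)-(\phi_j\circ\gamma)^{(k)}(t')}{L|t-t'|^\alpha}$$

equals $\langle\kappa,\psi_j\rangle$, where $\kappa$ does not depend on $j$ and $\|\kappa\|_2^2\le C/(L^2h^{2\beta+d})$. To see this, use the derivative of order $k+1$ of the kernel when $|t-t'|\le h$, and that of order $k$ otherwise. Hence, simultaneously for all $\gamma,t,t'$,

$$\sum_j\xi_j^2\langle\kappa,\psi_j\rangle^2\le\frac1{1+\eta}+\frac{C}{L^2h^{2\beta+d}}\Big\|\sum_j(\xi_j^2-1)\,\psi_j\otimes\psi_j\Big\|_{L_2(S_d\times S_d)}.$$

Heavy coordinates do not contribute to the last term. Its second moment is therefore at most $C\sum_{\rm light}p_j^2\le C\ell^{-1/2}$.

The ellipsoid constraints are handled in the same way, using $\sqrt{a_j}\,\psi_j$ and the representation $\phi_j(x)=\langle\kappa,\psi_j\rangle$ with $\|\kappa\|_2^2\le Ch^{-d}$. □

When the signal is $\xi\phi$, sufficient statistics are $y_j=\rho_j\xi_j+Z_j$, with independent standard normal $Z_j$. Let $\mathbf P$ be the joint law of $(\xi,y)$.

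**Lemma 8** *Eventually, uniformly over estimators $\hat\theta(y)$,*

$$\mathbf P\big(\mathcal G,\ |\hat\theta-\xi\phi(o)|^2\ge(1-3\eta)R^2\big)\ge\tfrac13\exp\{-\ell/(1+\eta)-o(\ell)\}.$$

*Proof.* Define a second law $\mathbf Q$ by keeping the distribution of $\xi$ and setting $y_j=g_j\xi_j+\sqrt{v_j}\,Z_j$. Under $\mathbf Q$ the vector

$$e=\xi\phi(o)-E_{\mathbf Q}(\xi\phi(o)\mid y)$$

is independent of $y$. Its coordinates are independent, $N(0,V_j)$ for light $j$ and $\pm\sqrt{V_j}$ for heavy $j$. Thus $|e|^2$ has mean $V$ and variance $2\sum_{\rm light}V_j^2=o(R^4)$.

By symmetry, $|e+b|\ge|e|$ with probability at least $1/2$ for every fixed vector $b$. Conditioning on $y$ and using Lemma 7, we find that the event in the statement has $\mathbf Q$-probability at least $1/2-o(1)$.

Under $\mathbf Q$,

$$\log\frac{d\mathbf Q}{d\mathbf P}=\frac12\sum_j\big\{u_j^2\xi_j^2-2u_j\sqrt{v_j}\,\xi_jZ_j+(v_j-1)Z_j^2-\log v_j\big\}.$$

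Its mean is $D/2$. A heavy coordinate contributes $D_j$ to its variance. A light one contributes

$$\tfrac12u_j^4+u_j^2v_j+\tfrac12(v_j-1)^2\le C(D_j+D_j^2)\le C\sqrt\ell\,D_j .$$

The variance is therefore $O(\ell^{3/2})$. So $d\mathbf Q/d\mathbf P\le\exp(D/2+\ell^{7/8})$ with $\mathbf Q$-probability tending to one. Changing the measure on this event proves the lemma. □

### Completion of the proof in case (a)

Choose a maximal $B_3h$-separated set $o_1,\dots,o_N$ in $S_d$. Comparison of volumes gives $N\ge C^{-1}h^{-d}=e^{\ell(1+o(1))}$. Rotate an independent copy of $\xi\phi$, conditioned on $\mathcal G$, to each $o_i$, and let $f$ be the sum of these copies.

Each copy lies in $\Lambda$ and is supported in a cap of radius $(B+1)h$. Its $k$th derivatives along great circles are therefore bounded by $CLh^\alpha$, where $C$ does not depend on $B_3$. For large $B_3$ the Hölder inequality consequently holds also between points of different caps. Thus $f\in\Lambda$.

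The multipliers and sufficient statistics of different caps are independent, so the posterior is a product. Let $\pi$ be the least probability, for a single cap, of a squared error of at least $(1-3\eta)R^2$ at its centre. Any estimator avoids such an error at all $N$ centres with probability at most $(1-\pi)^N$. By Lemma 8, $N\pi\to\infty$. Hence

$$\liminf\mathcal R(R)\ge w\big(\sqrt{1-3\eta}\big),$$

and we let $\eta\to0$.

### Completion of the proof in case (b)

Put $h=1$ and $c_j=v_j=1$, and take a nearly optimal profile $\psi$ for $R=R(0)$. By Lemma 11,

$$|\psi(x)-\psi(o)|\le CL\,\delta(o,x)^{\min(\beta,1)}.$$

Since $L=O(R)$, we can arrange (10) with $\phi=T_{1/B}\psi$ for a fixed $B$.

In (11), omit the last term and use $\psi_j-\psi_j(o)$ in the first. If $L=0$, omit the first term too. Again $\sum p_j\le C$. Each $V_j$ is at most $\Omega(1)^2$, as the one-coordinate function $\phi_j/(1+\rho_j^2)^{1/2}$ shows. Choose $\tau\to0$ with $\Omega(1)^2/\tau=o(R^2)$, and delete the coordinates with $p_j>\tau$. The value decreases by $o(R^2)$.

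Give the remaining coordinates standard normal multipliers. The proof of Lemma 7 still applies, because the Hölder quotients annihilate constants. The posterior error $e$ is Gaussian, independent of the data, and satisfies $|e|^2=V+o_P(R^2)$.

A centred Gaussian measure gives no ball more mass than the centred ball of the same radius (Anderson, 1955). Every estimator therefore has squared error at least $(1-3\eta)R^2$ at $o$ with probability tending to one. Conditioning the prior on $\mathcal G$ does not change this. Theorem 1 is proved. □

## 4 Evaluation of the Constants

Let $R^*(\ell)$ be defined by (1) on $\mathbf R^d$, with $o=0$ and square integrable profiles.

**Lemma 9** *If $R(\ell)$ and $R^*(\ell)$ are both positive and $o(L)$, then $R(\ell)\sim R^*(\ell)$.*

*Proof.* In either geometry take the profile $\phi$ of Lemma 6. It is supported within distance $(B+1)h$ of $o$, and its derivatives of order $n$ are at most $C_nRh^{-n}$. Transfer it to the other geometry by the exponential map at $o$.

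After dilation by $1/h$, the two metrics converge to each other, with all derivatives, on bounded sets. The same is true of their unit speed geodesics with a common starting point and direction. The transfer therefore increases $[\phi]$ by $o(L)$ and changes each $\|\phi_j\|_2$ by a factor $1+o(1)$, uniformly in $j$. It preserves the ellipsoid constraint.

Division by a suitable factor $1+o(1)$ gives a triple of cost at most $2\ell$ and value at least $(1-\eta-o(1))R^2$. This proves both inequalities. □

The nonrandom case of Lemma 4 shows that, for every triple and all kernels $K_j$,

$$V_j\le\big(\phi_j(o)-c_j\langle K_j,\phi_j\rangle\big)^2+v_j\epsilon_j^2\|K_j\|_2^2.\tag{12}$$

Suppose that $\epsilon_j=\epsilon$. Use the kernel of $U_t$ on a set $J_0$ of $n$ coordinates, and zero elsewhere. In both geometries, for $t\le1$,

$$R(0)^2\le C(L^2t^{2\beta}+n\epsilon^2t^{-d})+\sup_{j\notin J_0}a_j^{-1},\qquad\Omega(\ell)^2\le C(L^2t^{2\beta}+\ell\epsilon^2t^{-d}).\tag{13}$$

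An empty supremum is zero. The second inequality follows directly from Lemma 10.

*Proof of Theorem 2.* The left side of (2) has derivative $r^2/(r-z)^2-1/(1-z)>0$ and ranges from zero to infinity. So the root exists and is unique. Put

$$\varrho^2=\frac{r^2(1-z)}{(1-r)(r-z)},\qquad H=A_{\beta,d}L^{1-r}(\epsilon\varrho\sqrt m)^r .$$

We show that $R^*(\ell)^2=H^2(1-r)/(1-z)$, which is the square of (3).

By scaling, there are real functions $\psi$ with $[\psi]\le L$, $\|\psi\|_2=\epsilon\varrho\sqrt m$ and $\psi(0)$ arbitrarily close to $H$. Take

$$\phi_j=\frac{\psi}{\sqrt m},\qquad c_j=\frac{r-z}{r(1-z)},\qquad v_j=\frac1{1-z}.$$

Then $D_j=rz/(r-z)+\log(1-z)=2\ell/m$ and $V=\psi(0)^2(1-r)/(1-z)$. This gives one inequality.

For the other, scaling and the weighted arithmetic–geometric mean inequality give, for every real $\psi$,

$$|\psi(0)|\le A_{\beta,d}[\psi]^{1-r}\|\psi\|_2^r\le(1-r)H\frac{[\psi]}L+\sigma\frac{\|\psi\|_2}\epsilon,\qquad\sigma=\frac{rH}{\varrho\sqrt m}.$$

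By the Hahn–Banach theorem there is $K$ with $\epsilon\|K\|_2\le\sigma$ and $|\psi(0)-\langle K,\psi\rangle|\le(1-r)H[\psi]/L$. Taking inner products with unit vectors extends the last bound to vector-valued functions.

For a triple of cost at most $2\ell$, put $u^2=\sum(1-c_j)^2\rho_j^2$. By (12),

$$V\le\big((1-r)H+\sigma u\big)^2+\sigma^2\sum_jv_j\le\frac{(1-r)^2H^2}{1-z}+\frac{\sigma^2}z\Big(u^2+z\sum_jv_j\Big).$$

Since $zv\le v-1-\log v-\log(1-z)$, the last parenthesis is at most $2\ell-m\log(1-z)=mrz/(r-z)$. Hence

$$V\le\frac{(1-r)^2+r(1-r)}{1-z}H^2=\frac{1-r}{1-z}H^2 .$$

By (2), $r^2m/(r-z)=2\ell+m(r-\log(1-z))$. Therefore $R^*(\ell)^2\asymp(\epsilon^2(m+\ell))^r\to0$. On the sphere $R(\ell)\to0$ by (13) and Lemma 12(ii). Lemma 9 now gives $R(\ell)\sim R^*(\ell)$, and

$$\frac d\beta\log\frac L{R(\ell)}\sim(1-r)\log\frac1{m\epsilon^2}=\ell .$$

Theorem 1(a) applies. Replacing the scale by an asymptotically equivalent one does not affect the limit, since $w$ is monotone and continuous. □

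*Proof of Theorem 3.* Counting spherical harmonics gives $\sigma_j\sim(q!\,j/2)^{2/q}$. Put

$$h=(\psi_\epsilon/L)^{1/\beta},\qquad n=\frac2{q!}\,(M/\psi_\epsilon^2)^{q/(2s)}.$$

Then $n\epsilon^2=\psi_\epsilon^2h^d$, and $\psi_\epsilon^2a_j\sim(j/n)^{2s/q}$ uniformly for $j\ge\sqrt n$. Substitute

$$\phi_j(x)=\psi_\epsilon n^{-1/2}u_j(x/h),\qquad u(x,y)=u_{\lfloor ny\rfloor}(x).$$

This shows that $R^*(0)^2/\psi_\epsilon^2$ is the supremum (4) over such step functions, with the weight $y^{2s/q}$ replaced by $\psi_\epsilon^2a_{\lfloor ny\rfloor}$.

As in (13), the interval $(0,y_0)$, $y_0\le1$, contributes at most $C\inf_{t\le1}(t^{2\beta}+y_0t^{-d})\le Cy_0^r$ to either problem. The interval $(1,\infty)$ contributes at most one to (4). Thus $C_*<\infty$, and clearly $C_*>0$.

We may therefore discard $y<\lceil\sqrt n\rceil/n$. On the remaining range the ratio of the two weights tends uniformly to one. It follows that $\limsup R^*(0)/\psi_\epsilon\le C_*$.

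Conversely, let $u$ be admissible in (4). On each remaining interval $[j/n,(j+1)/n)$, apply Lemma 4 with $y$ uniformly distributed, $\theta=u(0,y)$, $G=u(\cdot,y)$ and $\tau=1$. Put $u_j(x)=E\,\zeta(y)u(x,y)$.

By the Cauchy–Schwarz inequality, the resulting step function satisfies the constraints up to a factor $1+o(1)$. Its objective is at least that of $u$ on these intervals, since a minimum of means is at least the mean of the minima. Hence $R^*(0)\sim C_*\psi_\epsilon$.

By (13) and Lemma 9, also $R(0)\sim C_*\psi_\epsilon$. Take $\ell=(d/\beta)\log(1/\psi_\epsilon)$. Then $\ell=o(n)$, and (13) gives

$$\Omega(\ell)^2=O\big((\ell\epsilon^2)^r\big)=o\big((n\epsilon^2)^r\big)=o(\psi_\epsilon^2).$$

Lemma 12(ii) yields $R(\ell)\sim C_*\psi_\epsilon$, and Theorem 1(a) completes the proof. □

## Appendix

The operators below act on each coordinate separately.

**Lemma 10** *For $0<t\le1$ there are integral operators $T_t$ and $U_t$ on $S_d$ with the following properties.*

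*(i) Their kernels vanish for $\delta(x,y)>2t$. The derivatives of order $n\ge0$ of the kernels with respect to $x$ are bounded by $C_nt^{-d-n}$.*

*(ii) $T_t$ is an average of rotations that move no point by more than $t$. In particular it preserves $\Lambda$ and does not increase $L_2$ norms.*

*(iii) The $U_t$ commute, and $\|U_tf-f\|_\infty\le C[f]t^\beta$.*

*The same holds on $\mathbf R^d$, with translations in place of rotations.*

*Proof.* Dilate a fixed smooth bump in exponential coordinates on $SO(d+1)$. After normalization this gives a probability density $\nu_t$ supported on rotations that move points by at most $t$. Put $T_tf(x)=\int f(Ox)\nu_t(O)\,dO$.

Up to a constant, the kernel is the integral of $\nu_t$ over $\{O:Ox=y\}$, a translate of $SO(d)$. The derivatives of order $n$ of $\nu_t$ are $O(t^{-\dim SO(d+1)-n})$. Its support meets this translate in a set of measure $O(t^{\dim SO(d)})$. The two dimensions differ by $d$, which proves (i) for $T_t$.

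Next choose a smooth $p$ supported in $[1,2]$ with $\int p=1$ and $\int s^ip(s)\,ds=0$ for $1\le i\le k$. Let $U_tf(x)$ be the average, over unit tangent vectors $\theta$ at $x$, of

$$\int p(s)f(\exp_x(ts\theta))\,ds.$$

Its kernel is a constant multiple of $p(\delta/t)/(t\sin^{d-1}\delta)$, which gives (i). Zonal operators commute, and Taylor's formula along great circles gives the bound in (iii). The Euclidean construction uses convolutions in the same way. □

**Lemma 11** *Let $0<h\le1$ and $B=\|f\|_\infty+[f]h^\beta$. The derivatives of $f$ of order $i\le k$ along geodesics are at most $CBh^{-i}$, and*

$$|f(x)-f(y)|\le CB\,(\delta(x,y)/h)^{\min(\beta,1)}.$$

*On the sphere one also has $|f(x)-f(y)|\le C[f]\,\delta(x,y)^{\min(\beta,1)}$.*

*Proof.* The Taylor polynomial of $f\circ\gamma$ at $t$ is bounded by $B$ on $[t,t+h]$. Equivalence of norms on polynomials of degree $k$ bounds its coefficients, and the first two assertions follow.

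On a great circle the derivatives of positive order have mean zero over a period. Starting from order $k$ and descending, each is therefore bounded by $C[f]$. For $k=0$ the last assertion is the definition of $[f]$. □

**Lemma 12** *(i) Let $\lambda\ge1$. Replacing $\phi$ by $\phi/\sqrt\lambda$ and $v_j$ by $1+(v_j-1)/\lambda$ gives a triple of cost at most $D/\lambda$ and value at least $V/\lambda$. Consequently $R(\lambda\ell)\le\sqrt\lambda\,R(\ell)$ and $\Omega(\lambda\ell)\le\sqrt\lambda\,\Omega(\ell)$.*

*(ii) $\max\{R(0),\Omega(\ell)\}\le R(\ell)\le R(0)+\sqrt2\,\Omega(\ell)$.*

*(iii) If $0<R(1)=o(L)$, the equation $\ell=(d/\beta)\log(L/R(\ell))$ eventually has a root, and this root tends to infinity.*

*Proof.* Part (i) follows from the convexity of $v-1-\log v$ and from $1+(v-1)/\lambda\ge v/\lambda$.

The first inequality in (ii) is immediate. For the second, take a triple of cost at most $2\ell$. With $u_j=(1-c_j)\rho_j$ and $g_j=c_j\rho_j$, put

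$$b_j=\Big(\frac{v_j}{v_j+g_j^2}\Big)^{1/2}-\Big(\frac1{1+\rho_j^2}\Big)^{1/2}\in[0,1].$$

The triangle inequality gives $\sqrt V\le R(0)+|(b_j\phi_j(o))_j|$. Since $g_j\le\rho_j$ and $v_j\ge1$,

$$b_j\rho_j\le u_j+(\sqrt{v_j}-1)\frac{g_j}{\sqrt{1+g_j^2}}\le u_j+\sqrt{v_j}-1 .$$

Also $(\sqrt v-1)^2\le v-1-\log v$. Hence $\sum b_j^2\rho_j^2\le2D\le4\ell$, and $|(b_j\phi_j(o))_j|\le\Omega(2\ell)\le\sqrt2\,\Omega(\ell)$.

By (i), the nondecreasing function $R$ is continuous on $[1,\infty)$. So the equation in (iii) has a root there as soon as $(d/\beta)\log(L/R(1))\ge1$. The bound $R(\ell)\le\sqrt\ell\,R(1)$ forces this root to tend to infinity. □
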